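# A Classification of Transport-based Counterfactual Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transport-based counterfactual model pairs individuals across groups by coupling their feature distributions. The couplings come from a general method, such as optimal transport, chosen on intuitive grounds. We determine all the methods that meet three requirements: identical groups are matched identically, translating a group translates the counterparts, and a list of matched pairs is matched in the same way when submitted on its own. No cost function, continuity or measurability is assumed. Between densities, every such method is a block-triangular Brenier map in fixed linear coordinates, and every block structure occurs. The method is statistically consistent exactly when there is one block, which gives quadratic optimal transport. It is always compatible with a causal model exactly when all blocks are one-dimensional, which gives the Knothe–Rosenblatt rearrangement. With two or more features, no such method has both properties.

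**Keywords:** Counterfactuals, Optimal transport, Knothe–Rosenblatt rearrangement, Causality, Axiomatic characterization

## 1 Introduction

What would a person's features have been, had that person belonged to another group? A structural causal model answers this question, but such a model is seldom known. Building on Black et al. (2020), De Lara et al. (2021) proposed to answer it with a coupling between the observed distributions of the two groups. They recommend quadratic optimal transport on two mathematical grounds: it recovers the counterfactuals of linear additive causal models, and it can be estimated from samples.

Their definition allows any coupling. They note that no quantitative criterion guides the choice, and they leave room for matching techniques yet to be invented. This raises a question: *which other techniques can there be?*

To make the question precise, we consider a method as a whole, as a rule that takes two distributions and returns a coupling. We ask that it handle additive effects as a causal model does. We also ask for coherence between a population and its parts. If the rule pairs Alice with Bob and Carol with Dave, then an auditor who hands it only these four people should get the same two pairs.

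These requirements do not mention distances, order or optimization. We show that they nevertheless leave a finite-dimensional family of matchings between densities. Quadratic optimal transport lies at one end of the family and the Knothe–Rosenblatt rearrangement at the other.

### 1.1 Outline of contributions

1. After the background in Section 2, Section 3 defines counterfactual rules and constructs a family of examples.
2. Section 4 contains the main results. Every coherent, translation-equivariant rule maximizes a nonzero bilinear form (Theorem 6). It follows that our examples exhaust the possible behaviours on densities (Theorem 7).
3. Section 5 identifies the rules that are statistically consistent and those that are compatible with causal models. The two classes are disjoint in dimension at least two (Theorem 8). We also show that a rule which ignores the units of measurement must rank the features.

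The longer proofs are in the appendices.

### 1.2 Related work

The closest work is De Lara and Ganassali (2025). They compare three constructions, namely cyclically monotone, quantile-preserving and triangular maps, and study when these agree with each other and with causal counterfactuals. We go in the other direction and derive the constructions from their properties.

The maps we obtain are known. Triangular maps are due to Rosenblatt (1952) and Knothe (1957), and were used for counterfactual fairness by Fernandes Machado et al. (2024). Conditional Brenier maps appear in Carlier et al. (2016), and Carlier et al. (2010) obtain triangular maps as limits of Brenier maps. It is also known that optimal transport maps lack the composition law of causal counterfactuals (Dance and Bloem-Reddy, 2024; Abdelgalil and Georgiou, 2024). What is new, to our knowledge, is that there are no other maps.

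Coherence axioms have a long history in social choice (Balinski and Young, 1982). Theorem 6 is in the spirit of Young (1975) and Roberts (1979), who derive linear objectives from axioms on voting rules and mechanisms. For matchings, coherence alone does not produce a cost. On two finite sets, every triangulation of a product of simplices gives a coherent rule, and De Loera (1996) found triangulations that no cost induces.

Our proofs borrow three ideas. The first is von Staudt's principle that a map preserving harmonic quadruples is projective. The second is the theorem of Saks and Yu (2005) on monotone maps with finite range. The third is the rerouting argument of Beiglböck et al. (2009).

## 2 Background

Let $\mathcal P$ be the set of probability measures $\mu$ on $\mathbb R^d$ with $\int e^{\varepsilon\|x\|}\,d\mu<\infty$ for some $\varepsilon>0$. The moment condition serves to break ties in Proposition 4. A *density* is an absolutely continuous element of $\mathcal P$. A measure is *empirical* if it has the form $n^{-1}\sum_{i=1}^n\delta_{z_i}$, with repetitions allowed. A set *carries* a measure if it contains a Borel set of full mass. We write $\Pi(\mu,\nu)$ for the set of couplings and $\tau_a(x):=x+a$.

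### 2.1 Causal modeling

Let $X\in\mathbb R^d$ be the features and $S$ a finite-valued group variable, and set $\mu_s:=\mathcal L(X\mid S=s)$. In an acyclic causal model where $S$ is exogenous relative to $X$, the intervened features are $X_{S=s}=f_s(U_X)$, with noise $U_X$ independent of $S$. The structural counterfactual coupling from $s$ to $s'$ is then $\mathcal L(X_{S=s},X_{S=s'})\in\Pi(\mu_s,\mu_{s'})$. In a linear additive model it is induced by a translation (De Lara et al., 2021, Section 5.1).

Conversely, any jointly distributed $(X_s)_s$ defines such a model: take $U_X:=(X_s)_s$ independent of $S$, and $X:=X_S$. So a collection of couplings comes from a model of this kind exactly when it consists of the pairwise marginals of one joint law.

### 2.2 Mass transportation

Given a bilinear form $q$, a set $\Gamma\subseteq\mathbb R^d\times\mathbb R^d$ is *$q$-cyclically monotone* if
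$$\sum_{i=1}^n q(x_i,y_i)\ \ge\ \sum_{i=1}^n q(x_i,y_{\sigma(i)})$$
for all finite lists $(x_i,y_i)\in\Gamma$ and all permutations $\sigma$. We omit $q$ when it is the scalar product.

**Lemma 1** (Brenier, 1991; McCann, 1995). *Between two absolutely continuous probability measures on $\mathbb R^d$, exactly one coupling is carried by a cyclically monotone set. It is induced by the gradient of a convex function, called the Brenier map, and it is deterministic in both directions. If the second moments are finite, it is the optimal plan for the cost $\|x-y\|^2$.*

## 3 Counterfactual rules

### 3.1 Definition

**Definition 2.** A *counterfactual rule* is a map $R$ that assigns to all $\mu,\nu\in\mathcal P$ a coupling $R(\mu,\nu)\in\Pi(\mu,\nu)$. A set $\Gamma\subseteq\mathbb R^d\times\mathbb R^d$ is *admissible* for $R$ if every empirical measure $\pi$ carried by $\Gamma$, with marginals $\pi_1$ and $\pi_2$, satisfies $R(\pi_1,\pi_2)=\pi$.

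Thus the rule reproduces any list of pairs drawn from an admissible set. We make three assumptions.

**Assumption (Id).** *$R(\mu,\mu)$ is the identity coupling.*

**Assumption (T).** *If $\mathcal L(X,Y)=R(\mu,\nu)$, then $\mathcal L(X+a,Y+b)=R(\tau_{a\sharp}\mu,\tau_{b\sharp}\nu)$ for all $a,b\in\mathbb R^d$.*

**Assumption (H).** *Every coupling $R(\mu,\nu)$ is carried by an admissible set.*

Assumption (Id) says that a change of group which does not affect the distribution affects nobody. Assumption (T) says that adding a constant effect to either group does not change who is paired with whom. Together they imply that the rule recovers linear additive causal models. Assumption (H), for *heredity*, is the coherence requirement of the introduction.

### 3.2 Examples

**Definition 3.** A *graded metric* is a sequence $\mathbf q=(q_1,\dots,q_k)$ in which $q_j$ is a nonzero, symmetric, positive semidefinite bilinear form on $K_{j-1}$, where
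$$K_0:=\mathbb R^d,\qquad K_j:=\ker q_j,\qquad K_k=\{0\}.$$
Each $q_j$ is considered up to a positive factor.

Choose a complement of $K_j$ in $K_{j-1}$ and a $q_j$-orthonormal basis of it. This gives *adapted coordinates* $x=(x^1,\dots,x^k)$, divided into $k$ blocks. In these coordinates $K_{j-1}=\{x^{<j}=0\}$, and $q_j(u,v)=\langle u^j,v^j\rangle$ on $K_{j-1}$.

We call $\Gamma$ *$\mathbf q$-monotone* if $(\Gamma-(a,b))\cap(K_{j-1}\times K_{j-1})$ is $q_j$-cyclically monotone for all $j$ and all $a,b\in\mathbb R^d$. In adapted coordinates, this means that once $x^{<j}$ and $y^{<j}$ are fixed, the pairs $(x^j,y^j)$ form a cyclically monotone set. A coupling is $\mathbf q$-monotone if such a set carries it.

On discrete data, (H) requires ties to be broken coherently, which can be done as follows. In adapted coordinates, set $p_j(x,y):=\langle x^j,y^j\rangle$ for $j\le k$. Let $p_{k+1},p_{k+2},\dots$ list all monomials in $(x,y)$ by nondecreasing degree. Define $R_{\mathbf q}(\mu,\nu)$ as the coupling that maximizes the sequence $(\int p_r\,d\pi)_{r\ge1}$ in lexicographic order.

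**Proposition 4.** *The rule $R_{\mathbf q}$ is well defined and satisfies (Id), (T) and (H). All its couplings are $\mathbf q$-monotone.*

Between densities, the tie-breaking plays no role.

**Proposition 5.** *Between two densities $\mu,\nu$ there is exactly one $\mathbf q$-monotone coupling $\pi^{\mathbf q}_{\mu,\nu}$. In adapted coordinates it is induced by the map*
$$T(x)=\big(T^1(x^1),\,T^2(x^1,x^2),\,\dots,\,T^k(x)\big),$$
*where $T^j(x^{<j},\cdot)$ is the Brenier map from $\mu(dx^j\mid x^{<j})$ to $\nu(dy^j\mid y^{<j}=T^{<j}(x^{<j}))$. Distinct graded metrics give different couplings for some pair of densities.*

For $k=1$, this is optimal transport for the Mahalanobis cost $q_1(x-y,x-y)$. For $k=d$, it is the Knothe–Rosenblatt rearrangement in some basis. Since $\mathbf q$-monotonicity is symmetric in $x$ and $y$, the couplings $\pi^{\mathbf q}_{\mu_s,\mu_{s'}}$ form a transport-based counterfactual model in the sense of De Lara et al. (2021).

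## 4 Theoretical results

### 4.1 Where the cost comes from

**Theorem 6.** *Let $R$ satisfy (T) and (H). There is a nonzero matrix $A\in\mathbb R^{d\times d}$ such that every admissible set is cyclically monotone for the form $\langle x,Ay\rangle$.*

The proof is in Appendix B and has three steps.

1. With only two targets, differing by $v$, the rule splits the sources along a hyperplane. Its normal $\mathbf n(v)$ depends on $v$ alone.
2. With the five targets $0,\pm v,\pm w$, the sources sent to $0$ form a rectangle, whose sides we can prescribe. Comparing two rectangles forces a relation between $\mathbf n(v+w)$ and $\mathbf n(v-w)$. This relation implies that $\mathbf n(v)$ is the direction of $Av$ whenever $Av\ne0$, even though $\mathbf n$ may be discontinuous.
3. Every finite admissible set extends to an assignment of the whole space. For such assignments, the inequality for two pairs implies the inequality for all cycles.

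### 4.2 The classification

**Theorem 7.** *Let $R$ satisfy (Id), (T) and (H). There is a unique graded metric $\mathbf q$ such that every coupling $R(\mu,\nu)$ is $\mathbf q$-monotone. In particular,*
$$R(\mu,\nu)=\pi^{\mathbf q}_{\mu,\nu}\qquad\text{for all densities }\mu,\nu.$$
*Every graded metric arises in this way.*

*Proof.* Take $A$ from Theorem 6. By (Id) the diagonal is admissible, so $\{(x,Ax):x\in\mathbb R^d\}$ is cyclically monotone. It therefore lies in the subdifferential of a convex function (Rockafellar, 1970, Theorem 24.8). That function has Hessian $A$, so $A$ is symmetric and positive semidefinite. Set $q_1(x,y):=\langle x,Ay\rangle$.

If $K_1\neq\{0\}$, restrict $R$ to measures on $K_1$. The restriction satisfies the three assumptions, and its admissible sets are the admissible subsets of $K_1\times K_1$. The same argument gives a form $q_2$ on $K_1$. Each form is nonzero, so this process stops and yields a graded metric $\mathbf q$.

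Translates and subsets of admissible sets are admissible. Hence every admissible set is $\mathbf q$-monotone, and by (H) so is every $R(\mu,\nu)$. The remaining claims follow from Propositions 4 and 5. ∎

## 5 Application to counterfactual reasoning

### 5.1 Estimation versus causality

We consider two further properties.

- A rule is *consistent* if, for all densities $\mu,\nu$, almost surely $R(\mu^n,\nu^n)\to R(\mu,\nu)$ weakly. Here $\mu^n,\nu^n$ are the empirical measures of two independent i.i.d. samples of size $n$. The learning guarantee of De Lara et al. (2021) rests on this kind of convergence.
- A rule is *structural* if, for every finite family of densities $(\mu_s)_s$, there are jointly distributed $(X_s)_s$ with $\mathcal L(X_s,X_{s'})=R(\mu_s,\mu_{s'})$ for all $s,s'$. By Section 2.1, the rule then always agrees with some causal model.

**Theorem 8.** *Let $R$ satisfy (Id), (T) and (H), and let $k$ be its number of blocks.*

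1. *$R$ is consistent if and only if $k=1$.*
2. *$R$ is structural if and only if $k=d$.*

*In particular, for $d\ge2$ no such rule is both consistent and structural.*

Item 1 gives a converse to the recovery theorem of De Lara et al. (2021), which states that optimal transport recovers a counterfactual operator $T^*$ when $T^*$ is the gradient of a convex function. Under our assumptions, no consistent rule can do better, up to one fixed linear change of coordinates. Between densities, it recovers $T^*$ exactly when $AT^*$ is such a gradient, where $A$ is its positive definite matrix.

Consider for instance their example $T^*(x_1,x_2)=(x_1,x_2+x_1^2)$, with standard Gaussian noise. Symmetry of the Jacobian of $AT^*$ would force $A_{22}=0$. So every consistent rule in our class misses this operator, while the Knothe–Rosenblatt rule recovers it.

Item 2 leads to a causal characterization of triangular maps, in which equivariance need not be assumed.

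**Corollary 9.** *Let $R$ satisfy (H). Suppose that $R(\mu,\tau_{a\sharp}\mu)$ is always induced by $\tau_a$, and that the structural property holds for all finite families in $\mathcal P$. Then, on densities, $R$ is the Knothe–Rosenblatt rearrangement in a fixed basis.*

### 5.2 Choosing a rule

A rule *commutes* with an invertible matrix $g$ if $\mathcal L(X,Y)=R(\mu,\nu)$ implies $\mathcal L(gX,gY)=R(g_\sharp\mu,g_\sharp\nu)$, for all densities $\mu,\nu$.

**Corollary 10.** *Let $R$ satisfy (Id), (T) and (H).*

1. *$R$ commutes with all permutations and sign changes of the features if and only if, on densities, it is optimal transport for $\|x-y\|^2$.*
2. *$R$ commutes with all positive diagonal matrices if and only if, on densities, it is the Knothe–Rosenblatt rearrangement for one of the $d!$ orderings of the features.*

Suppose that counterfactual heights and weights must not depend on the choice between kilograms and pounds, or between centimetres and inches. By item 2, the rule must then match one of the two features first, and the other conditionally on it.

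### 5.3 Discussion

Neither (H) nor (T) can be removed from the incompatibility in Theorem 8.

For (H), let $Q_\mu$ be the optimal map from a standard Gaussian vector $Z$ to $\mu$, and take $R(\mu,\nu):=\mathcal L(Q_\mu(Z),Q_\nu(Z))$. This quantile-preserving rule satisfies (Id) and (T) and is structural. It is consistent by the stability of optimal maps (Villani, 2008, Corollary 5.23). It therefore violates (H) when $d\ge2$.

For (T), map $\mathbb R^d$ homeomorphically onto $(0,1)^d$, then into $[0,1]$ by interleaving binary digits, and match quantiles there. This resembles the Hilbert-curve matching of Bernton et al. (2019). The rule satisfies (Id) and (H) and is structural. It is consistent because the decoding map is continuous almost everywhere for the limiting laws.

Our results have three limitations. Assumption (H) constrains a rule on finite lists, so we make no claim about methods defined on densities alone. We do not classify the ways of breaking ties between singular marginals. Finally, consistency refers to applying the rule itself to the samples, so Theorem 8 does not prevent estimating triangular maps by smoothing.

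## 6 Conclusion

Heredity and the correct treatment of additive effects reduce the choice of a transport-based counterfactual method to the choice of a graded metric. The quadratic cost follows from these requirements and need not be postulated. Within the resulting family, plug-in estimation selects optimal transport, while compatibility with causal models selects triangular transport.

## Appendix A. Proofs of Section 3

**Proof of Proposition 4.** The set $\Pi(\mu,\nu)$ is weakly compact. Each map $\pi\mapsto\int p_r\,d\pi$ is continuous on it, because $\int p_r^2\,d\pi$ is bounded there. Successive maximization thus gives nested nonempty compact sets. The couplings in their intersection share all moments and have an exponential moment, so there is exactly one.

*Assumption (Id).* For $\pi\in\Pi(\mu,\mu)$ and $j\le k$,
$$\int p_j\,d\pi=\int\|x^j\|^2\,d\mu-\tfrac12\int\|x^j-y^j\|^2\,d\pi.$$
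The identity coupling maximizes all these integrals, and no other coupling does.

*Assumption (T).* The difference $p_r(x+a,y+b)-p_r(x,y)$ is a linear combination of earlier polynomials and of polynomials in $x$ alone or in $y$ alone. So translations preserve the lexicographic comparison of two couplings with the same marginals.

*Assumption (H).* We use a consequence of Kellerer's duality theorem (Beiglböck et al., 2009, Proposition 2.1). Let $\pi$ be a probability measure on a Polish space $Z$, and let $B\subseteq Z^n$ be Borel. Then either $B\cap(Z\setminus N)^n=\emptyset$ for some $\pi$-null Borel set $N$, or $B$ carries a nonzero measure $\gamma$ whose $n$ marginals are all at most $\pi$.

Take $\pi=R_{\mathbf q}(\mu,\nu)$, and fix $n$, a permutation $\sigma$ and an index $r$. Set
$$\Delta_l:=\sum_{i=1}^n\big[p_l(x_i,y_{\sigma(i)})-p_l(x_i,y_i)\big],\qquad B:=\{\Delta_1=\dots=\Delta_{r-1}=0<\Delta_r\}.$$
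In the second case of the alternative,
$$\pi+\frac1n\sum_{i=1}^n\big[(x_i,y_{\sigma(i)})_\sharp\gamma-(x_i,y_i)_\sharp\gamma\big]$$
would be a coupling of $\mu$ and $\nu$ lexicographically larger than $\pi$. So the first case holds. Removing countably many null sets, we obtain a set $\Gamma$ that carries $\pi$ and in which no list is improved by a permutation.

By Birkhoff's theorem, every coupling of the marginals of a list is a finite mixture of permutation couplings. The empirical measure of a list in $\Gamma$ is therefore the lexicographic maximizer, and $\Gamma$ is admissible.

Finally, for a list in $\Gamma$ with constant $x^{<j}$ we have $\Delta_1=\dots=\Delta_{j-1}=0$, hence $\Delta_j\le0$. So $\Gamma$ is $\mathbf q$-monotone. ∎

**Proof of Proposition 5.** Existence follows from Proposition 4. Let $(X,Y)$ have a $\mathbf q$-monotone law in $\Pi(\mu,\nu)$. Suppose inductively that $Y^{<j}=T^{<j}(X^{<j})$ and that $X^{<j}$ is also a function of $Y^{<j}$, almost surely.

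Given $(X^{<j},Y^{<j})$, the laws of $X^j$ and $Y^j$ are then $\mu(\cdot\mid X^{<j})$ and $\nu(\cdot\mid Y^{<j})$. Almost surely both are absolutely continuous, and the conditional law of $(X^j,Y^j)$ is carried by a cyclically monotone set. By Lemma 1 it is the Brenier coupling, which is deterministic in both directions. This completes the induction and proves uniqueness.

Now suppose that $\mathbf q$ and $\mathbf q'$ give the same couplings between all densities. Assume that $q_1(u,v)>0>q_1'(u,v)$ for some $u,v$. Let $\mu$ be uniform on two small balls of equal radius around $0$ and $u$, and define $\nu$ likewise around $0$ and $v$. Any coupling has mass near both $(0,0)$ and $(u,v)$, or near both $(0,v)$ and $(u,0)$. The first case violates $q_1'$-monotonicity and the second violates $q_1$-monotonicity. Hence $q_1q_1'\ge0$ everywhere.

For $v$ outside the two kernels, it follows that $q_1'(\cdot,v)=c(v)\,q_1(\cdot,v)$ with $c(v)>0$. By symmetry, $c(u)=c(v)$ whenever both are defined and $q_1(u,v)\ne0$. For fixed $v$ this covers a dense set of $u$, so $q_1'=c(v)\,q_1$.

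In particular the two forms have the same kernel $K_1$. If it is nonzero, let $(X,Y)$ follow the $(q_2,\dots,q_k)$-monotone coupling of two densities on $K_1$. Let $Z$ be an independent nondegenerate Gaussian vector on a complement of $K_1$. Then $(Z+X,Z+Y)$ is a $\mathbf q$-monotone coupling of two densities on $\mathbb R^d$. The same construction for $\mathbf q'$ has the same marginals, hence the same law. So the two truncated metrics give the same couplings on $K_1$, and we conclude by induction on the dimension. ∎

## Appendix B. Proof of Theorem 6

Throughout, $R$ satisfies (T) and (H). Subsets and translates of admissible sets are admissible, and a set is admissible as soon as its finite subsets are. We write $z\sim z'$ when $z$ is a positive multiple of $z'$.

### B.1 Admissible sets

**Lemma 11.**

- *(a) If two empirical measures have the same marginals and each is carried by an admissible set, then they are equal.*
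- *(b) For any lists $x_1,\dots,x_n$ and $y_1,\dots,y_n$, there is a permutation $\sigma$ such that $\{(x_i,y_{\sigma(i)})\}_i$ is admissible.*
- *(c) Let $\Gamma$ be finite, nonempty and admissible, and let $Y$ be its set of second coordinates. There is a map $f:\mathbb R^d\to Y$ such that $\Gamma\cup\operatorname{graph}f$ is admissible.*

*Proof.* (a) Both measures equal the output of $R$ on their marginals.

(b) Let $\mu,\nu$ be the empirical measures of the two lists, and let $\pi:=R(\mu,\nu)$. By (H), the atoms of $\pi$ form an admissible set. The matrix with entries
$$\frac{\pi(\{(x_i,y_j)\})}{n\,\mu(\{x_i\})\,\nu(\{y_j\})}$$
is doubly stochastic. By Birkhoff's theorem, its positive entries contain a permutation.

(c) We first add a single source $x$. Fix $y_0\in Y$, and list each pair of $\Gamma$ exactly $N$ times, followed by $(x,y_0)$. By (b) this list has an admissible rematching, whose counting measure we denote by $\gamma_N$.

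All the $\gamma_N$ take nonnegative integer values on one finite set. Extracting a nondecreasing subsequence in each coordinate, we find $N<N'$ with $\gamma_N\le\gamma_{N'}$. The difference $\gamma_{N'}-\gamma_N$ is carried by an admissible set. It has the same marginals as $N'-N$ times the counting measure of $\Gamma$, so by (a) it equals that measure. The support of $\gamma_{N'}$ therefore contains $\Gamma$. It also contains a pair $(x,y)$ with $y\in Y$.

By iteration, for each finite $F\subset\mathbb R^d$, the set of $f\in Y^{\mathbb R^d}$ such that $\Gamma\cup\operatorname{graph}(f|_F)$ is admissible is nonempty. These sets are closed in the product topology and decrease as $F$ grows. By compactness they have a common element. ∎

### B.2 Two targets

Write $u\uparrow v$ if $\{(0,0),(u,v)\}$ is admissible. By translation, $u\uparrow v$ is equivalent to $-u\uparrow-v$. By Lemma 11(b), the relation holds if $u=0$ or $v=0$. Otherwise exactly one of $u\uparrow v$ and $-u\uparrow v$ holds, by Lemma 11(a) and (b) applied to the lists $(0,u)$ and $(0,v)$.

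**Lemma 12.** *In each argument, the relation $\uparrow$ is preserved by sums and by multiplication by positive reals. For $u,v\ne0$ there are unique unit vectors $\mathbf n(v)$ and $\mathbf m(u)$ such that, for all $x,y\in\mathbb R^d$,*
$$\langle x,\mathbf n(v)\rangle>0\ \Rightarrow\ x\uparrow v\ \Rightarrow\ \langle x,\mathbf n(v)\rangle\ge0,$$
$$\langle \mathbf m(u),y\rangle>0\ \Rightarrow\ u\uparrow y\ \Rightarrow\ \langle \mathbf m(u),y\rangle\ge0.$$

*Proof.* Exchanging the roles of the two marginals preserves (T) and (H), so it suffices to treat the first argument.

Let $u\uparrow v$ and $u'\uparrow v$, where we may assume that $u,u',v\neq0$. Match the sources $(0,u,u+u')$ admissibly with the targets $(0,0,v)$. If the first source received $v$, we would have $-u\uparrow v$. If the second did, we would have $-u'\uparrow v$. So the third does, and $u+u'\uparrow v$.

Fix $v\ne0$ and a nonzero subspace $U$, and set $P:=\{u\in U:u\uparrow v\}$. This set is closed under addition, with $P\cup-P=U$ and $P\cap-P=\{0\}$. It is thus closed under multiplication by positive rationals, and its closure $\overline P$ is a convex cone.

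Let $\Gamma$ be an admissible Borel set that carries the output of $R$ on the standard Gaussian measure of $U$ and $(\delta_0+\delta_v)/2$. The sections $C_y:=\{x\in U:(x,y)\in\Gamma\}$, for $y\in\{0,v\}$, have positive Lebesgue measure in $U$. Moreover $C_v-C_0\subseteq P$. By Steinhaus's theorem, $P$ contains a nonempty open subset $O$ of $U$.

The open set $(-O)\setminus\{0\}$ misses $P$, so $\overline P\ne U$. Hence $\overline P$ lies in a closed half-space through the origin. Since $P\cup-P=U$, the set $P$ contains the corresponding open half-space. Taking $U=\mathbb R^d$ gives $\mathbf n(v)$. Taking for $U$ a line gives the invariance under positive reals. ∎

It follows that $\mathbf n(tv)=\operatorname{sgn}(t)\,\mathbf n(v)$ for $t\neq0$, and that
$$\langle u,\mathbf n(v)\rangle\,\langle\mathbf m(u),v\rangle\ge0\qquad\text{for all }u,v\ne0.\tag{1}$$
Also, if $(x,y)$ and $(x',y')$ lie in one admissible set and $y\ne y'$, then
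$$\langle x-x',\mathbf n(y-y')\rangle\ge0.\tag{2}$$

### B.3 Five targets

**Lemma 13.** *If $\mathbf n(v)$ and $\mathbf n(w)$ are linearly independent, there are $\alpha,\beta\ge0$, not both zero, such that*
$$\mathbf n(v+w)\sim\alpha\,\mathbf n(v)+\beta\,\mathbf n(w),\qquad \mathbf n(v-w)\sim\alpha\,\mathbf n(v)-\beta\,\mathbf n(w).$$

*Proof.* The vectors $v$ and $w$ are independent, by homogeneity of $\mathbf n$. If $\langle x,\mathbf n(v)\rangle>0$ and $\langle x,\mathbf n(w)\rangle>0$, then $x\uparrow v+w$, and so $\langle x,\mathbf n(v+w)\rangle\ge0$. By Farkas's lemma, and by the same argument with $-w$,
$$\mathbf n(v+w)=\alpha\,\mathbf n(v)+\beta\,\mathbf n(w),\qquad\mathbf n(v-w)=\alpha'\,\mathbf n(v)-\beta'\,\mathbf n(w)$$
with nonnegative coefficients. We must show that the linear forms
$$\ell(z):=\alpha z_1-\beta z_2,\qquad\ell'(z):=\alpha'z_1-\beta'z_2$$
are proportional. We take all sources in the plane spanned by $\mathbf n(v)$ and $\mathbf n(w)$, with coordinates $x_1:=\langle x,\mathbf n(v)\rangle$ and $x_2:=\langle x,\mathbf n(w)\rangle$.

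*Step 1. Prescribing a rectangle.* Fix $b\in(0,\infty)^2$. As sources, take five copies of each of the four points $(\pm b_1,0)$ and $(0,\pm b_2)$. As targets, take $v,-v,w,-w$ once each and $0$ sixteen times.

In an admissible matching, each of the four points is paired with $0$ at least once. By (2), the point paired with $v$ has the largest first coordinate, so it is $(b_1,0)$. Likewise $-v$ is paired with $(-b_1,0)$, and $\pm w$ with $(0,\pm b_2)$.

Extend these eight pairs by a map $f_b$ as in Lemma 11(c). Applying (2) against the eight pairs gives
$$\begin{aligned}
f_b(x)=\pm v&\ \Rightarrow\ \pm x_1\ge b_1,\\
f_b(x)=\pm w&\ \Rightarrow\ \pm x_2\ge b_2,\\
f_b(x)=0&\ \Rightarrow\ |x_1|\le b_1\text{ and }|x_2|\le b_2.
\end{aligned}\tag{3}$$

*Step 2. Outside the rectangle.* Fix signs $s=(s_1,s_2)$ and write $sz:=(s_1z_1,s_2z_2)$. The form
$$\ell_s(z):=\langle sz,\mathbf n(s_1v-s_2w)\rangle$$
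equals $\ell'$ if $s_1=s_2$, and $\ell$ otherwise.

Let $z\in(0,\infty)^2$ lie outside $[0,b_1]\times[0,b_2]$. By (3), $f_b(sz)$ is either $s_1v$ or $s_2w$. Also by (3), for small $\varepsilon>0$ the points $z^\pm:=b\pm(\varepsilon,-\varepsilon)$ satisfy $f_b(sz^+)=s_1v$ and $f_b(sz^-)=s_2w$.

If $f_b(sz)=s_1v$, then (2) gives $\ell_s(z)\ge\ell_s(z^-)$. If $f_b(sz)=s_2w$, it gives $\ell_s(z)\le\ell_s(z^+)$. Letting $\varepsilon\to0$, we conclude that
$$\ell_s(z)>\ell_s(b)\ \Rightarrow\ f_b(sz)=s_1v,\qquad\ell_s(z)<\ell_s(b)\ \Rightarrow\ f_b(sz)=s_2w.\tag{4}$$

*Step 3. Comparing two rectangles.* Suppose that $\ell$ and $\ell'$ are independent. We can then choose $b,c\in(0,\infty)^2$ with $\ell(b)>\ell(c)$ and $\ell'(b)<\ell'(c)$. For large $L$, the points
$$z:=\tfrac12(b+c)+L(\beta,\alpha),\qquad z':=\tfrac12(b+c)+L(\beta',\alpha')$$
lie in $(0,\infty)^2$ and outside both rectangles. They satisfy $\ell(c)<\ell(z)<\ell(b)$ and $\ell'(b)<\ell'(z')<\ell'(c)$. So (4) gives the following values.

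| source | $(z_1',z_2')$ | $(-z_1,z_2)$ | $(-z_1',-z_2')$ | $(z_1,-z_2)$ |
|---|---|---|---|---|
| $f_b$ | $v$ | $w$ | $-v$ | $-w$ |
| $f_c$ | $w$ | $-v$ | $-w$ | $v$ |

These are two different admissible matchings between the same four sources and the same four targets. This contradicts Lemma 11(a). ∎

### B.4 Linearity

**Lemma 14.** *If $\mathbf n(v)$ and $\mathbf n(w)$ are linearly independent, there are $\alpha,\beta\ge0$, not both zero, such that*
$$\mathbf n(sv+tw)\sim s\alpha\,\mathbf n(v)+t\beta\,\mathbf n(w)\qquad\text{for all real }s,t\ne0.$$

*Proof.* Apply Lemma 13 to $v$ and $hw$, for $h>0$. It shows that $\mathbf n(v+tw)=\lambda_t\,\mathbf n(v)+\lambda_t'\,\mathbf n(w)$ with $\lambda_t\ge0$ for every real $t$. It also shows that $F(t):=\lambda'_t/\lambda_t\in[-\infty,\infty]$ is odd, and nonnegative for $t\ge0$.

If $F(t)$ is finite, Lemma 13 applies to $v+tw$ and $hw$. It gives $\kappa=\kappa(t,h)\in[0,\infty]$ such that
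$$F(t\pm h)=F(t)\pm\kappa.\tag{5}$$

If $F=+\infty$ on $(0,\infty)$, take $(\alpha,\beta)=(0,1)$. Otherwise, consider any $t>0$ with $F(t)<\infty$. Equation (5) with $h=t$ gives $F(2t)=2F(t)$, and with $h<t$ it shows that $F$ is finite on $(0,t)$. Hence $F$ is finite everywhere. By (5) it is nondecreasing and preserves midpoints, so $F(t)=\beta t$ for some $\beta\ge0$. In this case take $\alpha=1$.

In both cases the claim follows from the homogeneity of $\mathbf n$. ∎

**Lemma 15.** *There is a matrix $A\ne0$ such that $u\uparrow v$ implies $\langle u,Av\rangle\ge0$.*

*Proof.* Let $(e_i)$ be the standard basis. Choose $v_0$ such that $\langle\mathbf m(e_i),v_0\rangle\ne0$ for every $i$. Then choose $u_0\in\{\pm e_i\}$ with $\langle u_0,\mathbf n(v_0)\rangle>0$. By (1) we have $\langle\mathbf m(u_0),v_0\rangle>0$. After a positive rescaling, $v_0$ thus lies in the affine hyperplane
$$E:=\{v:\langle\mathbf m(u_0),v\rangle=1\}.$$
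By (1) again, $\rho(v):=\langle u_0,\mathbf n(v)\rangle$ is nonnegative on $E$.

Let $v,w\in E$ satisfy $\rho(v)>0$ and $\mathbf n(w)\ne\mathbf n(v)$. Since $\rho(w)\ge0$, the two normals are independent. With $\alpha,\beta$ from Lemma 14, we get $(1-t)\alpha\rho(v)+t\beta\rho(w)\ge0$ for all real $t\notin\{0,1\}$. Therefore
$$\alpha\rho(v)=\beta\rho(w).\tag{6}$$

We claim that $\rho>0$ on $E$. Suppose that $\rho(w)=0$ for some $w\in E$. Then (6) with $v=v_0$ gives $\alpha=0$, so $\mathbf n(v_0+tw)=\operatorname{sgn}(t)\,\mathbf n(w)$ for $t\ne0$. Pick $i$ with $\langle e_i,\mathbf n(w)\rangle\ne0$. By (1),
$$\operatorname{sgn}(t)\,\langle e_i,\mathbf n(w)\rangle\,\langle\mathbf m(e_i),v_0+tw\rangle\ge0.$$
Letting $t\to0$ from both sides gives $\langle\mathbf m(e_i),v_0\rangle=0$, contrary to the choice of $v_0$. This proves the claim.

Set $G:=\mathbf n/\rho$ on $E$. If $G(v)\ne G(w)$, then Lemma 14 and (6) give
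$$G((1-t)v+tw)=(1-t)G(v)+tG(w)\qquad\text{for all real }t.$$
So on each line of $E$, the map $G$ is either constant or given by this formula. It is therefore affine on $E$. As $0\notin E$, it is the restriction of a linear map $A\ne0$. By homogeneity, $\mathbf n(v)\sim Av$ whenever $\langle\mathbf m(u_0),v\rangle\ne0$.

Suppose now that $\langle u,Av\rangle>0$. If $\langle\mathbf m(u_0),v\rangle\ne0$, then $u\uparrow v$ by Lemma 12. Otherwise the previous case gives $u\uparrow(v\pm\varepsilon v_0)$ for small $\varepsilon>0$, and summing gives $u\uparrow v$ again.

Consequently, $\langle u,Av\rangle<0$ implies $-u\uparrow v$, which excludes $u\uparrow v$. ∎

### B.5 From pairs to cycles

The next lemma is a form of the theorem of Saks and Yu (2005). We prove the version that we need.

**Lemma 16.** *Let $M\subseteq\mathbb R^d\times\mathbb R^d$ have first projection $\mathbb R^d$ and finite second projection. Suppose that $\langle x-x',p-p'\rangle\ge0$ for all $(x,p),(x',p')\in M$. Then $M$ is cyclically monotone.*

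*Proof.* For distinct values $p,p'$, the sections $C_p:=\{x:(x,p)\in M\}$ and $C_{p'}$ are weakly separated by a hyperplane $H_{pp'}$ orthogonal to $p-p'$. These finitely many hyperplanes cut $\mathbb R^d$ into open chambers. Each chamber meets exactly one section $C_p$, and we set $g:=p$ on it.

If two adjacent chambers have values $p\ne p'$, their common facet lies in $H_{pp'}$. All jumps of $g$ are thus normal to the facets, and the distributional Jacobian of $g$ is symmetric. Hence $g=\nabla\phi$ for a Lipschitz function $\phi$.

For $(x,p)\in M$ and $z$ in a chamber, the segment $[x,z]$ meets the hyperplanes in finitely many points. By the hypothesis on $M$,
$$\phi(z)-\phi(x)=\int_0^1\langle g(x+t(z-x)),z-x\rangle\,dt\ \ge\ \langle p,z-x\rangle.$$
The inequality extends to all $z$ by continuity. Summing it along the cycles of a permutation proves the lemma. ∎

**Proof of Theorem 6.** Take $A$ from Lemma 15, and let $\Gamma$ be a finite nonempty admissible set. Extend $\Gamma$ by a map $f$ as in Lemma 11(c). By Lemma 15, the set
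$$\{(x,Ay):(x,y)\in\Gamma\cup\operatorname{graph}f\}$$
satisfies the hypotheses of Lemma 16. So $\Gamma$ is cyclically monotone for $\langle x,Ay\rangle$. This property involves only finite lists, so it holds for every admissible set. ∎

## Appendix C. Proofs of Section 5

**Proof of Theorem 8.** We work in adapted coordinates.

*Item 1.* Let $k=1$. Almost surely $\mu^n\to\mu$ and $\nu^n\to\nu$ weakly, so the couplings $R(\mu^n,\nu^n)$ are tight. Their supports are cyclically monotone, and this property passes to weak limits. By Lemma 1, the only limit point is $R(\mu,\nu)$.

Let $k\ge2$, and let $\mu=\nu$ be standard Gaussian, with independent samples $(X_i)$ and $(Y_i)$. Almost surely the $n!$ sums $\sum_i\langle X_i^1,Y^1_{\sigma(i)}\rangle$ are distinct. The coupling $R(\mu^n,\nu^n)$ is a mixture of permutations, and by Theorem 7 each of them maximizes this sum. So it is the unique maximizing permutation, which depends on the first blocks only. The last blocks are independent of the first ones, hence
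$$\mathbb E\int\min(1,\|x^k-y^k\|)\,dR(\mu^n,\nu^n)=\mathbb E\min(1,\|X_1^k-Y_1^k\|)>0$$
for every $n$. Consistency and (Id) would make the left side tend to $0$.

*Item 2.* Let $k=d$, and let $U$ be uniform on $[0,1]^d$. Define $X_s^j$ recursively as the $U_j$-quantile of $\mu_s(dx^j\mid X_s^{<j})$. Then $X_s$ has law $\mu_s$. One-dimensional Brenier maps preserve quantiles, so Proposition 5 gives $\mathcal L(X_s,X_{s'})=R(\mu_s,\mu_{s'})$.

Let $k<d$, so that some block has dimension at least two. Choose symmetric positive definite matrices $P,Q$ that do not commute and that differ from the identity only within this block. Let $\mu_0,\mu_1,\mu_2$ be centred Gaussian measures with covariances $I,P^2,Q^2$.

If $R$ were structural, Proposition 5 would give $X_1=PX_0$ and $X_2=QX_0$. Then $R(\mu_1,\mu_2)$ would be induced by $QP^{-1}$. On the chosen block this matrix is not symmetric, so it is not a gradient. This contradicts Proposition 5. ∎

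**Proof of Corollary 9.** Taking $a=0$ gives (Id). Apply the structural property to the family $\mu,\nu,\tau_{a\sharp}\mu,\tau_{b\sharp}\nu$. The resulting vectors $X,Y,X',Y'$ satisfy $X'=X+a$ and $Y'=Y+b$ almost surely, which gives (T). Theorems 7 and 8 now apply. ∎

**Proof of Corollary 10.** The map $(x,y)\mapsto(gx,gy)$ sends $\mathbf q$-monotone sets to $g\mathbf q$-monotone sets, where $(g\mathbf q)_j(u,v):=q_j(g^{-1}u,g^{-1}v)$. By Proposition 5, $R$ commutes with $g$ if and only if $g\mathbf q=\mathbf q$. This proves both "if" statements. For the converses, let $A$ be the matrix of $q_1$. Commuting with $g$ requires $g^\top Ag=c_gA$ for some $c_g>0$.

*Item 1.* For a signed permutation matrix, taking traces gives $c_g=1$. A matrix that commutes with all signed permutation matrices is scalar. So $k=1$ and $q_1$ is the scalar product.

*Item 2.* Rescaling one coordinate at a time shows that $A$ has at most one nonzero diagonal entry. As $A$ is nonzero and positive semidefinite, $q_1(u,v)$ is a positive multiple of $u_iv_i$ for some $i$. Then $K_1$ is a coordinate hyperplane, and we repeat the argument on it. ∎
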